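# Noise Overfitting in Unsourced Multiple Access: The Exact Energy Cost of Minimum-Distance Decoding at Low Spectral Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ngo, Lancho, Durisi, and Graell i Amat analyzed the unsourced Gaussian multiple-access channel with an unknown number of users under minimum-distance decoding. Their bound loses several dB at stringent misdetection (MD) and false-alarm (FA) targets, and they suggested that the decoder overfits the noise. We determine how much of this loss any codebook can recover when the payload grows while the activity distribution and the maximal list size stay fixed. Suppose that the decoder may return more than $t$ surplus messages. Then every codebook that conveys a message with nonvanishing probability needs
$$E_{\rm b}/N_0\ \ge\ \frac{2t+2}{2t+1}\,\ln 2$$
to commit at most $t$ FAs per frame. At vanishing spectral efficiency, Gaussian codewords with a common component attain every step of this staircase. Avoiding FAs thus costs exactly a factor of two in energy with the best codebook, whereas the zero-mean Gaussian ensemble loses a factor of four. In the same regime we obtain the exact MD–FA region of the joint decoder, and also of the energy-based two-step decoder if the frame length grows faster than the squared payload. For the joint decoder at positive spectral efficiency, we give a converse that is tight when at most one user is active. With $128$ bits, $19200$ channel uses, and Poisson activity of mean $50$, the common component lets the joint decoder meet MD and FA targets of $10^{-3}$ at $3.5$ dB, while the zero-mean ensemble provably fails up to $3.9$ dB.

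## I. Introduction

In unsourced multiple access, devices share one codebook and the receiver returns a list of messages [2]. Ngo *et al.* [1] extended this model to a random number of active users that the receiver does not know. Their decoder selects a window of admissible list sizes and returns the list whose codeword sum is closest to the received signal. The *joint decoder* uses a fixed window. The *two-step decoder* places the window around an estimate of the number of users, computed from the received energy.

The bound in [1] is within $0.7$ dB of the known-activity bound of [2] at misdetection (MD) and false-alarm (FA) probabilities of $10^{-1}$, but $3$–$4$ dB away at $10^{-3}$. Once the window contains more than one size, the error bounds begin to drop at an energy that appears not to depend on the window. This energy was not characterized. The explanation offered in [1, Sec. V-A] is *noise overfitting*: wrong codewords are added because they approximate the noise. It was left open whether this happens or is an artifact of the analysis. Liu *et al.* [3] observed the same behavior in their bounds for users with distinct codebooks. Other works use maximum a posteriori decoding instead [4], [5].

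These works leave open what minimum-distance decoding, which is the maximum-likelihood rule for the list, can achieve with the best codebook. This is a mismatched-decoding problem, and tight converses over all codebooks are known for few such problems [6].

### Contributions

We let the payload grow, with the activity distribution and the maximal list size fixed. Our main result is that energy-efficient codebooks cannot avoid overfitting. Below $E_{\rm b}/N_0=\frac{2t+2}{2t+1}\ln2$, every decodable codebook produces more than $t$ FAs whenever the window leaves room for them. This holds for every frame length and every rule for choosing the window.

At vanishing spectral efficiency, we match this converse with a biased Gaussian ensemble. The same analysis shows that the ensemble of [1] has its threshold at $4\ln2$, or $4.43$ dB. This settles the two questions above in the large-payload limit. We deduce the exact MD–FA region of both decoders of [1], under a stronger frame-length condition for the two-step decoder. For the joint decoder, we also prove a converse at positive spectral efficiency and a finite-length separation between the two ensembles.

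These limits concern the decoding metric of [1]. They do not apply to arbitrary decoders, as we explain in Section V.

Several ingredients have precedents. A common codeword component appears in the red-alert problem [7] and as a pilot in [5]. Positively correlated designs are known to regularize nonnegative least squares [8]. Ehrhard's inequality [9] was applied to lower tails of convex functions in [10]. Ding, Eldan, and Zhai [11] showed that large Gaussian maxima concentrate unusually well, and proposed equicorrelated variables as the extremal case. We claim no novelty for these tools. Our converse derives a lower-tail bound from decodability and applies it to the residuals of all competing lists at once.

### Paper Outline

Section II gives the model and Section III the asymptotic results. Section IV evaluates the setting of [1]. Sections V and VI discuss the scope of the results and conclude. All proofs are in the appendices.

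### Notation

We write $[a:b]=\{a,\dots,b\}$, $[M]=[1:M]$, $a^+=\max\{a,0\}$, and $\langle \mathbf u,\mathbf v\rangle=\operatorname{Re}(\mathbf u^{\mathsf H}\mathbf v)$. The standard normal distribution function is $\Phi$, and $Q=1-\Phi$. We set $0/0=0$. "With high probability" (w.h.p.) means with probability tending to one, and $o_{\mathbb P}(\cdot)$ refers to convergence in probability.

## II. Random-Access Channel

A random number $\mathsf K_{\rm a}$ of users choose independent uniform messages $w_i\in[M]$, where $M=2^k$. The receiver observes
$$\mathbf y=\sum_{i=1}^{\mathsf K_{\rm a}}\mathbf c_{w_i}+\mathbf z,\qquad \mathbf z\sim\mathcal{CN}(\mathbf 0,\mathbf I_n).$$
Let $\mathcal W$ be the set of transmitted messages and $\widehat{\mathcal W}$ the decoded list. Following [1],
$$P_{\rm MD}=\mathbb E\left[\frac{|\mathcal W\setminus\widehat{\mathcal W}|}{|\mathcal W|}\right],\qquad P_{\rm FA}=\mathbb E\left[\frac{|\widehat{\mathcal W}\setminus\mathcal W|}{|\widehat{\mathcal W}|}\right].$$

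**Definition 1 (Minimum-distance code).** A minimum-distance code with energy $E$ and maximal list size $K_u$ has three parts:

- common randomness $\mathsf U$;
- codewords $\mathbf c_1,\dots,\mathbf c_M\in\mathbb C^n$, which may depend on $\mathsf U$ and satisfy $\|\mathbf c_v\|^2\le E$;
- a rule that selects a window $[\underline K:\overline K]\subset[0:K_u]$ from $(\mathsf U,\mathbf y)$.

With $\mathbf c(\mathcal V)=\sum_{v\in\mathcal V}\mathbf c_v$ and ties broken arbitrarily, the decoder returns
$$\widehat{\mathcal W}\in\operatorname*{arg\,min}_{\mathcal V\subset[M]:\ \underline K\le|\mathcal V|\le\overline K}\|\mathbf y-\mathbf c(\mathcal V)\|^2. \tag{1}$$

For the joint decoder, the window does not depend on $\mathbf y$. For the two-step decoder with either estimator of [1, Th. 2] and any decoding radii, it depends on $\mathbf y$ only through $\|\mathbf y\|^2$.

We put $L=\ln M$ and $E=xL$, so that $E_{\rm b}/N_0=x\ln2$. Limits are taken as $M\to\infty$ with $K_u$ and the law of $\mathsf K_{\rm a}$ fixed. Given $\mathsf K_{\rm a}=K$, the messages are distinct w.h.p.

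**Definition 2 (Decodable codebooks).** A sequence of deterministic codebooks is *decodable* if there are constants $\ell$ and $\delta>0$ with the following property. For all large $M$ and uniform $w$, some decoder maps $\mathbf c_w+\mathbf z$ to a list of at most $\ell$ messages that contains $w$ with probability at least $\delta$.

**Remark 1.** This condition is weak. Suppose that, for some $K\ge1$, a deterministic code recovers the first user's message with probability bounded away from zero. A single-user receiver can add $K-1$ random codewords to its observation and run (1). Fixing the best choice of these codewords shows that the codebooks are decodable with $\ell=K_u$.

## III. Limits of Minimum-Distance Decoding

### A. A Converse Bound for All Codebooks

For $x>1$, define
$$x_t=\frac{2t+2}{2t+1},\qquad \tau(x)=\min\{t\in\{0,1,\dots\}: x\ge x_t\}.$$

**Theorem 1 (Converse bound).** Fix $x>1$ and $K\ge0$. Consider decodable codebooks with energy at most $xL$ and arbitrary lengths $n$. Given $\mathsf K_{\rm a}=K$, the following holds w.h.p., simultaneously for all windows and all minimizers in (1):
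$$|\widehat{\mathcal W}\setminus\mathcal W|\ \ge\ \min\{\tau(x),\ \overline K-K\}. \tag{2}$$

*Proof.* We show that $j$ wrong codewords can always remove about $(j-j^2(x-1))L$ of the noise energy. We also show that, if $j<\tau(x)$, every list that does this well with at most $j$ FAs is improved by one more FA. See Appendix A. ∎

### B. A Matching Random-Coding Bound

The *biased Gaussian ensemble* with parameters $(p,q)$ has independent codewords
$$\mathbf c_v=\big(\sqrt{pL},\ \mathbf u_v\big),\qquad \mathbf u_v\sim\mathcal{CN}\Big(\mathbf 0,\frac{qL}{n-1}\mathbf I_{n-1}\Big).$$
For $p=0$, this is the ensemble of [1] with one unused channel use appended.

**Theorem 2 (Biased Gaussian ensemble).** Fix $K\ge 0$, $p\ge0$, and $q>1$, and let $n/L\to\infty$. Put $g=2\sqrt q-q$, and assume that $g\ne(2j+1)p$ for all integers $j\ge0$. Let
$$t(p,q)=\min\{j\ge0:(2j+1)p>g\},$$
with $\min\emptyset=\infty$. Given $\mathsf K_{\rm a}=K$, the following holds w.h.p., simultaneously for all windows and all minimizers. The size of $\widehat{\mathcal W}$ is the element of the window closest to $K+t(p,q)$, and $\widehat{\mathcal W}$ either contains $\mathcal W$ or is contained in it.

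*Proof.* See Appendix B. ∎

We make three observations.

i) Each FA removes $gL$ of the noise energy in the random coordinates. In the common coordinate, $j$ FAs add coherently and cost $j^2pL$. The decoder maximizes $jg-j^2p$.

ii) Let $x>x_t$. Choose $q>1$ and $p>1/(2t+1)$ with $p+q<x$, avoiding the excluded values. Since $g<1$, we get $t(p,q)\le t$. Hence (2) is attained at every $x>1$ that is not one of the $x_t$. The same codebook commits only the $(K-\overline K)^+$ MDs that the window forces.

iii) Let $p=0$. For $1<q<4$, the decoder returns the largest list it is allowed to return. For $q>4$, it returns $\mathcal W$ whenever the window contains $K$. Noise overfitting is therefore real, and it ends at $E_{\rm b}/N_0=4\ln 2$ for every positive decoding radius.

### C. The MD–FA Region

For $j\in[0:K_u]$ and $t\in\{0,1,\dots,\infty\}$, put $\mathsf f=\min\{t,(j-\mathsf K_{\rm a})^+\}$ and
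$$\mu(j)=\mathbb E\left[\frac{(\mathsf K_{\rm a}-j)^+}{\mathsf K_{\rm a}}\right],\qquad \varphi_t(j)=\mathbb E\left[\frac{\mathsf f}{\mathsf K_{\rm a}+\mathsf f}\right].$$
Let $\mathcal R_t$ be the set of pairs that are componentwise at least some convex combination of the points $(\mu(j),\varphi_t(j))$, $j\in[0:K_u]$. These sets are closed and convex, and $\mathcal R_0\supset\mathcal R_1\supset\dots\supset\mathcal R_{K_u}=\mathcal R_\infty$.

A pair $(\epsilon_{\rm MD},\epsilon_{\rm FA})$ is *achievable* at $x$ if some sequence of codes with energy $xL$ has $\limsup P_{\rm MD}\le\epsilon_{\rm MD}$ and $\limsup P_{\rm FA}\le\epsilon_{\rm FA}$.

**Theorem 3 (Exact region).** Consider minimum-distance codes in either of two settings:

(a) the window depends only on $\mathsf U$, and $n/L\to\infty$;

(b) the window depends only on $(\mathsf U,\|\mathbf y\|^2)$, and $n/L^2\to\infty$.

If $x>1$ is not one of the $x_t$, the set of achievable pairs is $\mathcal R_{\tau(x)}$.

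**Corollary 1 (Minimum energy per bit).** In either setting, the infimum of $E_{\rm b}/N_0$ that achieves a pair in $\mathcal R_t\setminus\mathcal R_{t+1}$ is $x_t\ln2$. For a pair in $\mathcal R_\infty$ with $\epsilon_{\rm MD}<\mathbb P[\mathsf K_{\rm a}\ge1]$, it is $\ln2$.

*Proof.* See Appendix C for both statements. ∎

### D. Positive Spectral Efficiency

When no errors are tolerated, the converse can be strengthened to account for a limited frame length.

**Theorem 4 (Rate bound for the joint decoder).** Fix $P,R>0$ and a window $[K_\ell:K_u]$ with $K_\ell<K_u$. Let $E=nP$ and $L/n\to R$. Suppose that, for a sequence of codebooks, the joint decoder returns $\mathcal W$ w.h.p. for each $K\in[K_\ell:K_u]$. Then
$$K_uR\le\min\Big\{\ln(1+K_uP),\ 2\operatorname{arsinh}\frac{K_uP}{4}\Big\}. \tag{3}$$
For the window $[0:1]$, such codebooks exist whenever (3) holds strictly.

*Proof.* See Appendix D. ∎

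The second term in (3) is below the sum capacity exactly when $K_uP<3$.

## IV. Numerical Results

The first steps of the staircase are as follows.

| FAs per frame, $t$ | 0 | 1 | 2 | 3 | $\to\infty$ |
|---|---|---|---|---|---|
| Minimum $E_{\rm b}/N_0$ (dB) | 1.42 | −0.34 | −0.80 | −1.01 | −1.59 |
| Loss to known activity (dB) | 3.01 | 1.25 | 0.79 | 0.58 | 0 |

Corollary 1 reproduces the contrast between mild and stringent targets found in [1]. Let $\mathsf K_{\rm a}$ be Poisson with integer mean $\lambda\in[25:300]$, and let $\mathbb P[\mathsf K_{\rm a}>K_u]\le10^{-3}$. Every point probability of $\mathsf K_{\rm a}$ is then below $0.08$.

*Mild targets.* Both $\mu(\lambda)$ and $\varphi_\infty(\lambda)$ are at most $\mathbb E[(\mathsf K_{\rm a}-\lambda)^+]/\lambda=\mathbb P[\mathsf K_{\rm a}=\lambda]$. Hence $(10^{-1},10^{-1})\in\mathcal R_\infty$, and there is no asymptotic loss.

*Stringent targets.* For every $j$,
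$$\mu(j)+\varphi_1(j)\ge\mathbb E\left[\frac{\mathbb 1\{\mathsf K_{\rm a}\ne j\}}{\mathsf K_{\rm a}+1}\right]\ge\frac{1-e^{-\lambda}-0.08}{\lambda}>3\cdot10^{-3}.$$
Hence $(10^{-3},10^{-3})\in\mathcal R_0\setminus\mathcal R_1$, and the best codebook loses exactly a factor of two.

The common component also helps at the finite length considered in [1]. In the next result we follow the conventions of [1]. A user whose codeword violates the energy constraint stays silent, the decoder uses the unmodified codebook, and probabilities are averaged over the ensemble.

**Theorem 5 (Finite-length separation).** Let $k=128$, $n=19200$, and $\mathsf K_{\rm a}\sim{\rm Pois}(50)$. Use the joint decoder with window $[0:100]$.

(a) The biased ensemble with $pL=125$ and $qL=155$ has $\max\{P_{\rm MD},P_{\rm FA}\}<10^{-3}$ at $E_{\rm b}/N_0=3.5$ dB.

(b) The ensemble $\mathcal{CN}(\mathbf 0,P'\mathbf I_n)$ has $P_{\rm MD}+P_{\rm FA}>0.019$ whenever $P'>0$ and $nP'/k$ is at most $3.9$ dB.

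*Proof.* See Appendix E. ∎

For the same targets, the bound plotted in [1, Fig. 3] requires $4.88$ dB.

## V. Discussion

### A. The Role of the Decoding Metric

Adding the penalty $L|\mathcal V|$ to (1) approximates maximum a posteriori decoding and removes the first-order loss. By (9) below with $p=0$, a list with $d$ MDs and $f$ FAs then has penalized gain at most $(f(g-1)-d(q-1))L+o_{\mathbb P}(L)$. The coefficient of $L$ is negative for $q>1$ unless $d=f=0$.

An estimator that reads the common coordinate can also avoid the loss. It can set $\overline K=K$, in which case (2) is vacuous. Our results identify the part of the loss in [1] that cannot be removed without changing the receiver.

### B. Open Cases

Theorem 3 does not cover energy-based windows with $n=O(L^2)$, where $\|\mathbf y\|^2$ is informative about $\mathsf K_{\rm a}$. Theorem 1 still applies there. We do not claim that (3) is tight for $K_u\ge2$, and we have not treated a number of users that grows with the payload.

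## VI. Conclusion

Noise overfitting affects every decodable codebook below $E_{\rm b}/N_0=2\ln2$. For large payloads, fixed activity, and vanishing spectral efficiency, a minimum-distance decoder with room for more than $t$ surplus messages needs exactly $\frac{2t+2}{2t+1}\ln2$ to commit at most $t$ FAs. Of the $6$ dB that the ensemble of [1] loses in avoiding FAs, codebook design can recover exactly half.

## Appendix A: Proof of Theorem 1

We begin with two standard facts.

**Lemma 1 (Ehrhard [9]).** If $\mathbf G$ is a standard real Gaussian vector and $F$ is convex, then $s\mapsto\Phi^{-1}(\mathbb P[F(\mathbf G)\le s])$ is concave.

**Lemma 2 (Change of measure).** For fixed $\mathbf u$, real $\gamma$, and measurable $\mathcal A$,
$$\mathbb P\big[\|\mathbf z\|^2-\|\mathbf z-\mathbf u\|^2\ge\gamma,\ \mathbf z-\mathbf u\in\mathcal A\big]\le e^{-\gamma}\,\mathbb P[\mathbf z\in\mathcal A].$$

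*Proof.* On this event, $e^{-\|\mathbf z\|^2}\le e^{-\gamma}e^{-\|\mathbf z-\mathbf u\|^2}$. Integrate this inequality. ∎

### A. A Lower-Tail Bound

Put $\Delta=x-1$. For $\mathcal B\subset[M]$, let
$$S_{\mathcal B}(\mathbf r)=\max_{v\notin\mathcal B}\big(2\langle\mathbf r,\mathbf c_v\rangle-\|\mathbf c_v\|^2\big).$$
This is the largest reduction of $\|\mathbf r\|^2$ obtained by subtracting one codeword outside $\mathcal B$.

**Lemma 3.** Under the assumptions of Theorem 1, for fixed $\beta>0$ and $b\in\mathbb N$,
$$\max_{|\mathcal B|\le b}\mathbb P\big[S_{\mathcal B}(\mathbf z)\le(1-\Delta-2\beta\sqrt\Delta)L\big]\le e^{-\beta^2L+o(L)}.$$

*Proof.* For each $M$, fix a maximizing $\mathcal B$.

*Step 1: equalizing the norms.* Identify $\mathbb C^n$ with $\mathbb R^{2n}$. Let $\mathbf G=(\sqrt2\,\mathbf z,G_0)$, where $G_0$ is an independent standard normal. Define
$$\mathbf e_v=\frac{\big(\mathbf c_v,\sqrt{E-\|\mathbf c_v\|^2}\big)}{\sqrt E},\qquad A=\sqrt{2E},\qquad X=\max_{v\notin\mathcal B}\langle\mathbf G,\mathbf e_v\rangle .$$
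The $\mathbf e_v$ are unit vectors, and $AX-E\le S_{\mathcal B}(\mathbf z)$ whenever $G_0\le0$. The probability in the lemma is therefore at most
$$2\,\mathbb P\big[X\le s_0\sqrt{2L}\big],\qquad s_0=\frac{1-\beta\sqrt\Delta}{\sqrt x}.$$
By Lemma 1, the function
$$h(s)=\Phi^{-1}\big(\mathbb P[X\le s\sqrt{2L}]\big)\big/\sqrt{2L}$$
is concave. Since $\ln Q(u)\sim-u^2/2$ as $u\to\infty$, it suffices to show that $\limsup h(s_0)\le-\beta$.

*Step 2: the union bound.* For fixed $s>1$, we have $\mathbb P[X>s\sqrt{2L}]\le e^{-(s^2-1)L}$. Thus
$$h(s)\ge\sqrt{s^2-1}-o(1). \tag{4}$$

*Step 3: decodability makes (4) tight at $\sqrt x$.* The first $2n$ coordinates of $\mathbf G+A\mathbf e_v$ equal $\sqrt2(\mathbf z+\mathbf c_v)$. Definition 2 therefore gives sets $\mathcal D_v\subset\mathbb R^{2n+1}$ that cover each point at most $\ell$ times and satisfy $\sum_v\mathbb P[\mathbf G+A\mathbf e_v\in\mathcal D_v]\ge\delta M$.

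Choose $\kappa$ with $2Q(\kappa)=\delta/2$, and let
$$\mathcal D'_v=\{\mathbf a\in\mathcal D_v:|\langle\mathbf a,\mathbf e_v\rangle-A|\le\kappa\}.$$
Then $\sum_{v\notin\mathcal B}\mathbb P[\mathbf G+A\mathbf e_v\in\mathcal D'_v]\ge\delta M/2-b$. On $\mathcal D_v'$, the density of $\mathbf G+A\mathbf e_v$ is at most $e^{A^2/2+A\kappa}$ times that of $\mathbf G$. Hence
$$\mathbb P[X\ge A-\kappa]\ge\frac1\ell\sum_{v\notin\mathcal B}\mathbb P[\mathbf G\in\mathcal D'_v]\ge\frac{\delta M/2-b}{\ell}\,e^{-xL-A\kappa}=e^{-(x-1)L-o(L)}. \tag{5}$$
Put $s_1=(A-\kappa)/\sqrt{2L}$, which tends to $\sqrt x$. Since $X$ has no atoms, (5) gives
$$h(s_1)\le\sqrt\Delta+o(1). \tag{6}$$

*Step 4: concavity.* Fix $s>\sqrt x$. For large $M$ we have $s_0<s_1<s$, so
$$h(s_0)\le\frac{(s-s_0)h(s_1)-(s_1-s_0)h(s)}{s-s_1}.$$
Substituting (4) and (6), we obtain
$$\limsup h(s_0)\le\sqrt\Delta-(\sqrt x-s_0)\,\frac{\sqrt{s^2-1}-\sqrt\Delta}{s-\sqrt x}.$$
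As $s\downarrow\sqrt x$, the fraction tends to $\sqrt{x/\Delta}$. The right-hand side then tends to $(s_0\sqrt x-1)/\sqrt\Delta=-\beta$. ∎

### B. Adding False Alarms One at a Time

Condition on $\mathcal W$, with $|\mathcal W|=K$. Define the *gain* of a list by
$$\Gamma(\mathcal V)=\|\mathbf z\|^2-\|\mathbf y-\mathbf c(\mathcal V)\|^2.$$
The decoder maximizes $\Gamma$ over the window, and $\Gamma(\mathcal W)=0$.

If $\tau=\tau(x)$ is zero, there is nothing to prove. Otherwise, $\Delta'=1/(2\tau-1)$ exceeds $\Delta$. For $j\in[0:\tau-1]$, let $\mathcal E_j$ be the following event. Every list $\mathcal V$ with
$$|\mathcal V\setminus\mathcal W|\le j\quad\text{and}\quad\Gamma(\mathcal V)\ge(j-j^2\Delta')L \tag{7}$$
admits a message $v\notin\mathcal V\cup\mathcal W$ with
$$\Gamma(\mathcal V\cup\{v\})-\Gamma(\mathcal V)>\big(1-(2j+1)\Delta'\big)L\ge0. \tag{8}$$

We first show that $\mathcal E_j$ holds w.h.p. Define $\beta$ by $\Delta+2\beta\sqrt\Delta=(2j+1)\Delta'$. Then $\beta>j\Delta'/\sqrt\Delta$, so $\beta>0$ and $\beta^2>j^2\Delta'$.

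Fix $\mathcal V$ with at most $j$ FAs, and put $\mathbf u=\mathbf c(\mathcal V)-\mathbf c(\mathcal W)$. Its residual is $\mathbf z-\mathbf u$. No $v$ satisfies (8) exactly when
$$S_{\mathcal V\cup\mathcal W}(\mathbf z-\mathbf u)\le(1-\Delta-2\beta\sqrt\Delta)L.$$
There are at most $2^K(M+1)^j$ such lists. Lemma 2, followed by Lemma 3 with $b=K+j$, gives
$$\mathbb P[\mathcal E_j^{\rm c}]\le2^K(M+1)^j\,e^{-(j-j^2\Delta')L}\,e^{-\beta^2L+o(L)}=e^{-(\beta^2-j^2\Delta')L+o(L)}.$$
This tends to zero uniformly in $\mathcal W$.

Now assume $\mathcal E_0,\dots,\mathcal E_{\tau-1}$. These events do not involve the window. Start from $\mathcal V_0=\mathcal W$ and apply (8) repeatedly. Because
$$(j-j^2\Delta')+1-(2j+1)\Delta'=(j+1)-(j+1)^2\Delta',$$
we obtain lists $\mathcal V_j\supset\mathcal W$ of size $K+j$ that satisfy (7), for all $j\le\tau-1$.

Suppose that a minimizer violates (2), and set $j=\min\{\tau,\overline K-K\}-1$. Then $j\ge0$, the list $\widehat{\mathcal W}$ has at most $j$ FAs, and
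$$\underline K\le|\widehat{\mathcal W}|\le K+j<\overline K.$$
Thus $\mathcal V_j$ is admissible. It follows that $\Gamma(\widehat{\mathcal W})\ge\Gamma(\mathcal V_j)$, so $\widehat{\mathcal W}$ satisfies (7). By (8), adding one message strictly increases its gain, and the enlarged list is still admissible. This contradicts optimality. ∎

## Appendix B: Proof of Theorem 2

Condition on $\mathcal W$, with $|\mathcal W|=K$. Write $m=n-1$, $\mathbf z=(z_1,\mathbf z')$, and $\mathbf u(\mathcal V)=\sum_{v\in\mathcal V}\mathbf u_v$. Consider lists $\mathcal V=(\mathcal W\setminus\mathcal D)\cup\mathcal F$ with $d=|\mathcal D|$ MDs and $f=|\mathcal F|\le K_u$ FAs. We claim that their largest gain satisfies
$$\max\Gamma(\mathcal V)\le\Psi(d,f)L+o_{\mathbb P}(L),\qquad\Psi(d,f)=fg-dq-p(f-d)^2, \tag{9}$$
with equality if $d=0$ or $f=0$.

*Upper bound.* The first coordinate contributes $-p(f-d)^2L+o_{\mathbb P}(L)$. Fix $\mathcal D$ and put $\mathbf r=\mathbf z'+\mathbf u(\mathcal D)$. The other coordinates contribute
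$$\big(\|\mathbf z'\|^2-\|\mathbf r\|^2\big)+T_{\mathcal F},\qquad T_{\mathcal F}=\|\mathbf r\|^2-\|\mathbf r-\mathbf u(\mathcal F)\|^2.$$
The first term equals $-dqL+o_{\mathbb P}(L)$, which settles the case $f=0$. Moreover, $\|\mathbf r\|^2/m\to1$ in probability.

Let $\sigma^2=fqL/m$, which tends to zero, and let $\theta=1/\sqrt q$. Gaussian integration gives
$$\mathbb E[e^{\theta T_{\mathcal F}}\mid\mathbf r]=(1+\theta\sigma^2)^{-m}\exp\Big(\frac{\theta^2\sigma^2\|\mathbf r\|^2}{1+\theta\sigma^2}\Big)=e^{f(1-\sqrt q)L+o_{\mathbb P}(L)}.$$
Fix $\eta>0$ and note that $\theta g=2-\sqrt q$. The Chernoff bound and a union bound over at most $M^f$ sets give
$$\mathbb P\big[\max_{\mathcal F}T_{\mathcal F}>(fg+\eta)L\mid\mathbf r\big]\le e^{-\theta\eta L+o_{\mathbb P}(L)}.$$
There are at most $2^K$ sets $\mathcal D$, so (9) follows.

*Equality for $d=0$.* Split the nontransmitted messages into $f$ groups of nearly equal size, and start with $\mathbf r=\mathbf z'$. From each group in turn, subtract from $\mathbf r$ the vector $\mathbf u_v$ that maximizes $\langle\mathbf r,\mathbf u_v\rangle$.

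Given the current $\mathbf r$, the projections $\langle\mathbf r,\mathbf u_v\rangle/\|\mathbf r\|$ in the next group are independent $\mathcal N(0,qL/(2m))$ variables. Their maximum is $(1+o_{\mathbb P}(1))L\sqrt{q/m}$. The orthogonal components are independent of the selection. Since $L^2/m=o(L)$, the selected vector has squared norm $qL+o_{\mathbb P}(L)$. Each step therefore reduces $\|\mathbf r\|^2$ by $gL+o_{\mathbb P}(L)$ and preserves $\|\mathbf r\|^2/m\to1$. This proves the claim.

*Optimization.* Since $q>1$, we have $\Psi(d+1,f+1)-\Psi(d,f)=g-q<0$. So w.h.p. the best lists of each size have $d=0$ or $f=0$. Along these lists, $\Psi$ strictly increases with the size up to $K$. From size $K+f$ to $K+f+1$, it changes by $g-(2f+1)p$. This is positive for $f<t(p,q)$ and negative otherwise. Only finitely many pairs $(d,f)$ occur, so the theorem follows. ∎

If $p+q<x$, each codeword violates the energy constraint with probability at most $e^{-cm}$ for some $c>0$. Since $m/L\to\infty$, w.h.p. all $M$ codewords satisfy it. Averaging over $\mathsf K_{\rm a}$ and the ensemble thus yields admissible deterministic codebooks for which the conclusion holds w.h.p.

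## Appendix C: Proof of Theorem 3 and Corollary 1

*Achievability.* Use the codebook of observation ii) with $t=\tau(x)$ and the window $[0:j]$. Theorem 2 and dominated convergence over $\mathsf K_{\rm a}$ show that $(\mu(j),\varphi_{\tau(x)}(j))$ is achievable. Letting $\mathsf U$ select $j$ gives the convex combinations.

*The window is uninformative.* In setting (b), let $\mathbf s$ be the transmitted sum. Given $\mathbf s$, the variable $\|\mathbf s+\mathbf z\|^2$ has a unit-scale Gamma law with shape $n+J$, where $J\sim{\rm Pois}(\|\mathbf s\|^2)$. If $T$ has shape $a$, the total variation distance between shapes $a$ and $a+1$ is $\frac12\mathbb E|T/a-1|\le1/(2\sqrt a)$.

Hence, for fixed $K$ and any codebook, the laws of $\|\mathbf y\|^2$ and $\|\mathbf z\|^2$ are within distance $K^2xL/(2\sqrt n)\to0$. In both settings, for each value of $\mathsf U$, the law of $\overline K$ given $\mathsf K_{\rm a}=K$ is therefore within $o(1)$ of a law $\pi$ that does not depend on $K$.

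*Converse.* The distance to the convex set $\mathcal R_{\tau(x)}$ is a convex function. It thus suffices to show that the distance from $(P_{\rm MD},P_{\rm FA})$ to this set vanishes uniformly over deterministic codes. Otherwise, take a sequence of codes along which it stays bounded away from zero. There are two cases.

Suppose first that, for every $K\ge1$, the probability of recovering the first user's message tends to zero. Then $P_{\rm MD}\to\mu(0)$. Since $\varphi_{\tau(x)}(0)=0$, the distance vanishes.

Otherwise, Remark 1 gives a decodable subsequence. Given $K$ distinct messages, the MD fraction is at least $(K-\overline K)^+/K$. By Theorem 1, w.h.p. the FA fraction is at least $f/(K+f)$, where $f=\min\{\tau(x),(\overline K-K)^+\}$. Dominated convergence gives
$$P_{\rm MD}\ge\sum_j\pi(j)\mu(j)-o(1),\qquad P_{\rm FA}\ge\sum_j\pi(j)\varphi_{\tau(x)}(j)-o(1).$$
The distance again vanishes. Both cases are contradictory, which proves Theorem 3.

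*The corollary.* For $x>1$, we have $\tau(x)\le t$ if $x>x_t$, and $\tau(x)\ge t+1$ if $x<x_t$. Achievability is monotone in $x$, so the first statement follows. A pair in $\mathcal R_\infty$ is achievable at every $x>1$. If also $\epsilon_{\rm MD}<\mathbb P[\mathsf K_{\rm a}\ge1]$, fixing a suitable value of $\mathsf U$ for each $M$ gives a decodable subsequence. Inequality (5) holds for every $x>0$, and its left-hand side is at most one. Hence $x\ge1$. ∎

## Appendix D: Proof of Theorem 4

*Converse.* Work in $\mathbb R^{2n}$ with $\mathbf G=\sqrt2\,\mathbf z$ and $\mathbf s_v=\sqrt2\,\mathbf c_v$. We bound the Gaussian width $\omega=\mathbb E\max_v\langle\mathbf G,\mathbf s_v\rangle$ from both sides.

With $K_u-1$ users, correct decoding implies $S_{\mathcal W}(\mathbf z)\le0$. The first index attaining $S_\emptyset(\mathbf z)$ lies in $\mathcal W$ with probability at most $K_u/M$. Thus $\max_v\langle\mathbf G,\mathbf s_v\rangle\le nP$ w.h.p. By the Gaussian Poincaré inequality, this maximum has variance at most $2nP$. Hence
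$$\omega\le nP+O(\sqrt n). \tag{10}$$

Now let $\mathbf X=\sum_{i=1}^{K_u}\mathbf s_{w_i}$ and $I(\gamma)=I(\mathbf X;\sqrt\gamma\,\mathbf X+\mathbf G)$. Define $\rho$ by $I(1)=n\ln(1+\rho)$. Fano's inequality and the Gaussian maximum-entropy bound give
$$K_uR-o(1)\le\ln(1+\rho)\le\ln(1+K_uP). \tag{11}$$
The entropy power of $\mathbf X+\mathbf G$ is $1+\rho$. Entropy power is superadditive for independent vectors [12], so that of $\mathbf X+\mathbf G/\sqrt\gamma$ is at least $\rho+1/\gamma$ for $0<\gamma\le1$. Equivalently,
$$I(\gamma)\ge n\ln(1+\gamma\rho). \tag{12}$$

We next couple $\mathbf X$ with a Gaussian vector, in the spirit of stochastic localization [13]. Let $\mathbf Y_\gamma=\gamma\mathbf X+\mathbf B_\gamma$, where $\mathbf B$ is an independent Brownian motion, and let $\mathbf m_\gamma=\mathbb E[\mathbf X\mid\mathbf Y_s,\,s\le\gamma]$. We use two known facts:

- the innovation process $\mathbf V_\gamma=\mathbf B_\gamma+\int_0^\gamma(\mathbf X-\mathbf m_s)\,ds$ is a standard Brownian motion [14];
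- $\mathbb E\|\mathbf X-\mathbf m_\gamma\|^2=2I'(\gamma)$ [15].

Put $a(\gamma)=\sqrt{1+\rho}/(1+\gamma\rho)$. Since $\int_0^1a^2=1$, the vector $\mathbf G'=\int_0^1a\,d\mathbf V$ is standard Gaussian. Therefore
$$K_u\omega\ge\mathbb E\langle\mathbf G',\mathbf X\rangle=2\int_0^1a(\gamma)I'(\gamma)\,d\gamma\ge2\int_0^1\frac{a(\gamma)\,n\rho}{1+\gamma\rho}\,d\gamma=\frac{2n\rho}{\sqrt{1+\rho}}.$$
The second inequality follows from (12) by integration by parts, because $a$ is positive and nonincreasing. The last expression equals $4n\sinh(\frac12\ln(1+\rho))$. Together with (10) and (11), this proves (3).

*Achievability for $[0:1]$.* If (3) is strict, choose $P_1\in(e^R-1,P)$ with $2P_1/\sqrt{1+P_1}<P$. Then choose $\alpha>0$ with $1-e^{-R}<\alpha^2<P_1/(1+P_1)$. Let $\mathbf c_v=(\sqrt{n(P-P_1)},\mathbf u_v)$, where the $\mathbf u_v$ are independent and uniform on the sphere of radius $\sqrt{nP_1}$ in $\mathbb C^{n-1}$.

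Let $\mathbf y'$ denote the last $n-1$ outputs. A nontransmitted $\mathbf u_v$ has normalized correlation above $\alpha$ with $\mathbf y'$ with probability at most $(1-\alpha^2)^{n-2}$. So w.h.p. none does.

If no user is active, every codeword then has gain at most $(2\alpha\sqrt{P_1}-P)n+o_{\mathbb P}(n)$, which is negative w.h.p. If one user is active, its normalized correlation tends to $\sqrt{P_1/(1+P_1)}>\alpha$, so its codeword is the nearest. It also beats the empty list by $nP+o_{\mathbb P}(n)$. Averaging the sum of the two error probabilities over the ensemble gives the required codebooks. ∎

## Appendix E: Proof of Theorem 5

Here $L=88.722\ldots$ and $\mathbb E[1/(\mathsf K_{\rm a}+1)]=(1-e^{-50})/50$.

### A. The Biased Ensemble

Let $m=19199$ and $P'=155/m$. The energy budget $128\cdot10^{0.35}$ exceeds $125+1.04\cdot155$. A codeword violates it with probability at most $e^{-m(0.04-\ln1.04)}<3.3\cdot10^{-7}$. Energy violations, message collisions, and the event $\mathsf K_{\rm a}>100$ together have probability below $2\cdot10^{-5}$. At this cost, we analyze $K\le100$ distinct messages sent without the energy check.

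Let $p_{d,f}$ be the probability that some list with $d$ MDs and $f$ FAs has nonnegative gain. We use Gallager's method, as in [1] and [2]. Fix the missed set $\mathcal D$. Given $\mathbf z$ and the transmitted codewords, the probability that some $\mathcal F$ gives $\Gamma\ge0$ is at most $(M^f\,\mathbb E[e^{0.8\Gamma}])^{1/4}$, where the expectation is over $\mathbf u(\mathcal F)$.

For $\mathbf a\sim\mathcal{CN}(\mathbf b,\sigma^2\mathbf I_m)$ and $\theta\sigma^2>-1$,
$$\mathbb E e^{-\theta\|\mathbf a\|^2}=(1+\theta\sigma^2)^{-m}e^{-\theta\|\mathbf b\|^2/(1+\theta\sigma^2)}.$$
Apply this identity successively to $\mathbf u(\mathcal F)$, $\mathbf u(\mathcal D)$, and $\mathbf z'$. The first coordinate contributes the factor $e^{-0.16\cdot125(f-d)^2}$. We obtain
$$p_{d,f}\le\binom KdM^{f/4}e^{-20(f-d)^2}\,\frac{(1+0.8fP')^{3m/4}}{\big(1+0.8P'(0.8f+0.2d)\big)^{m}}.$$
Put $\psi_j=m\ln(1+124j/m)-jL$ and $\nu_i=e^{0.2Li-20i^2}$. Concavity of the logarithm gives
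$$p_{d,f}\le\binom Kd\,\nu_{f-d}\,e^{-0.2\psi_d-0.05\psi_f}.$$

The sequence $\psi_j$ is concave, with $\psi_0=0$, $\psi_1>34.8$, $\psi_{20}>557$, and $\psi_{100}>690$. Hence $\psi_j\ge34.8+27(j-1)$ on $[1:20]$, and $\psi_j\ge557$ on $[20:100]$. It follows that
$$\sum_{d=1}^{100}\binom{99}{d-1}e^{-0.2\psi_d}\le e^{-6.96}(1+e^{-5.4})^{99}+2^{99}e^{-111}<1.5\cdot10^{-3}.$$
Also $\nu_1<e^{-2.25}$, and $e^{-0.05\psi_f}<e^{-1.74}$ for $f\in[1:100]$. The contributions to either error probability are as follows.

- For $(d,f)=(0,1)$, the error fraction is at most $1/(K+1)$. Averaged over $K$, the contribution is at most $e^{-3.99}/50<3.8\cdot10^{-4}$.
- For $d\ge1$, the fractions are at most $d/K$ if $f=d$, and at most $2d/K$ if $f=d+1$. Since $\frac dK\binom Kd\le\binom{99}{d-1}$, these terms contribute at most $(1+2\nu_1)e^{-1.74}\cdot1.5\cdot10^{-3}<3.3\cdot10^{-4}$.
- The remaining terms contribute less than $10^{-15}$, because $\sum_{i\notin\{0,1\}}\nu_i<10^{-16}$ and $\sum_d\binom Kde^{-0.2\psi_d}<2$.

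The total is below $8\cdot10^{-4}$.

### B. The Zero-Mean Ensemble

Fix $K\le99$, and let $\mathbf r=\mathbf y-\mathbf c(\mathcal W)$. Given the transmitted codewords, $\mathbf r$ is a shift of $\mathbf z$, even if some users stay silent. Thus $\|\mathbf r\|^2\ge0.98n$ with probability at least $1-e^{-n(0.02)^2/2}>0.978$. Condition on such an $\mathbf r$.

For a nontransmitted codeword, write
$$\langle\mathbf r,\mathbf c_v\rangle=\|\mathbf r\|\sqrt{P'/2}\;\xi,\qquad\|\mathbf c_v\|^2=\frac{P'}2(\xi^2+\zeta).$$
Here $\xi$ is standard normal, and $\zeta$ is an independent chi-square variable with $2n-1$ degrees of freedom. The event $\{12.75\le\xi\le14,\ \zeta\le2n\}$ has probability at least $\frac12(Q(12.75)-Q(14))>e^{-85.5}$. On this event, since $nP'<314.3$,
$$2\langle\mathbf r,\mathbf c_v\rangle\ge17.85\sqrt{nP'}>1.0052\,nP'\ge\|\mathbf c_v\|^2.$$
So $\mathcal W\cup\{v\}$ is strictly better than $\mathcal W$.

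There are more than $e^{88.7}$ independent nontransmitted codewords. The probability that none satisfies the event is below $e^{-24}$. Hence $\mathbb P[\widehat{\mathcal W}\ne\mathcal W\mid\mathsf K_{\rm a}=K]>0.97$. Whenever $\widehat{\mathcal W}\ne\mathcal W$, the MD and FA fractions sum to at least $1/(K+1)$. Averaging over $K\le99$ gives $P_{\rm MD}+P_{\rm FA}>0.019$. ∎
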